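# The Preview Cost of Multi-Step Dataset Valuation in Least-Squares Post-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer in a data marketplace commits to datasets after seeing short previews, and usually holds few examples of its own target task. We determine how well this purchase can be made for linear or linearized models with squared loss and sub-Gaussian data. The buyer selects $k$ of $N$ datasets for $T$ steps of gradient descent in dimension $d$, using $m$ preview examples per dataset and $n$ target examples. For $2\le k\le N/2$ and $d\ge\max\{km,T+2\}$, we find the minimax regret up to factors depending only on $T$, the step size and the weight decay. For fixed $T$, the regret vanishes if and only if $m$ grows faster than

$$\frac dk\left(\frac{\log(eN/k)}{\min\{n,d/k\}}\right)^{1/(2T)}.$$

Thus a near-optimal bundle can be bought from polynomially fewer examples than training requires in the worst case, and each additional step shrinks the saving. We also give a necessary and sufficient condition for ridge training run to convergence, where the saving is only subpolynomial. The optimal rule enumerates bundles, so our optimality claims are statistical rather than computational.

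## 1 Introduction

Post-training data is increasingly bought rather than collected. A seller must show enough of a dataset for the buyer to judge it, but not so much that the purchase becomes unnecessary. This is Arrow's (1962) information paradox. The buyer faces a second shortage as well: it wants auxiliary data because its target data is scarce.

Zeng et al. (2026) formalize the purchase as choosing a bundle of datasets, from previews, to maximize target performance after fine-tuning. They replace fine-tuning by a one-step quadratic surrogate and optimize it by kernel mean matching (KMM). Their theorem shows that the resulting scores are stable under preview sampling, assuming bounded per-example gradients, a well-conditioned Gram matrix and an exact target gradient.

This leaves the buyer's original question open. How much must be seen to buy a bundle that is nearly best for the training run that will actually be performed? After the first step, the gradient of one dataset depends on where the others have moved the model. A dataset can therefore be worthless alone and valuable in a bundle.

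**Contributions.** We answer this question for least-squares post-training with sub-Gaussian data, when $2\le k\le N/2$ and $d\ge\max\{km,T+2\}$.

1. We determine the minimax regret for every fixed horizon $T$, jointly in $N,k,m,n,d$ and without logarithmic gaps (Theorem 3.2). This gives the threshold in the abstract and the exchange rate between preview examples and target examples.
2. We give a rule that attains it. When target data is scarce, the rule uses previews to discard redundant bundles before consulting the target.
3. We prove the matching lower bound for all rules, already for Gaussian data. The proof tracks how information decays along a chain of hidden rotations.
4. We characterize when vanishing regret is possible for ridge training run to convergence (Theorem 3.4).

The paper is theoretical and reports no experiments.

## 2 Problem Setup

An example is a pair $z=(x,y)\in\mathbb R^d\times\mathbb R$ with loss $\frac12(\langle x,\theta\rangle-y)^2$. The parameter $\theta$ is the displacement from the pretrained model, so training starts at $0$. For a linearized network, $x$ is the parameter gradient of the output and $y$ is the pretrained residual.

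A **market** consists of auxiliary distributions $P_1,\dots,P_N$ and a target distribution $P_{\rm tar}$, with population losses $\mathcal L_i$ and $\mathcal L_{\rm tar}$. A **bundle** is a set $S\subset[N]$ of size $k$.

### 2.1 Modeling Assumptions

**Data.** Every distribution satisfies

$$\mathbb E\exp(\langle a,z\rangle^2)\le2\qquad\text{for all unit }a\in\mathbb R^{d+1}.\tag{1}$$

In particular, $\|\mathbb Ezz^\top\|\le1$. Covariances are unknown and may differ across datasets. Labels need not follow a linear model. Per-example gradients may have norm of order $\sqrt d$.

**Training on a bundle.** Purchased datasets are available in full and are mixed uniformly. Fix a step size $\eta\in(0,1/2]$ and a weight decay $\lambda\in[0,1]$. With $\mathcal L_S=k^{-1}\sum_{i\in S}\mathcal L_i$, set

$$\theta_{S,0}=0,\qquad \theta_{S,t+1}=\theta_{S,t}-\eta\big(\nabla\mathcal L_S(\theta_{S,t})+\lambda\theta_{S,t}\big).\tag{2}$$

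Write $\theta_S=\theta_{S,T}$. The utility of $S$ is $u(S)=\mathcal L_{\rm tar}(0)-\mathcal L_{\rm tar}(\theta_S)$.

**Access before purchase.** The buyer sees $m\ge1$ independent examples from each $P_i$ and $n\ge1$ from $P_{\rm tar}$. It then outputs a bundle $\hat S$. The minimax regret is

$$\mathcal R_T=\inf_{\hat S}\ \sup_{\text{markets}}\ \mathbb E\Big[\max_Su(S)-u(\hat S)\Big],$$

where the infimum includes randomized and computationally unbounded rules.

**Notation.** Positive constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $T,\eta,\lambda$. Put

$$\Lambda=\log\frac{eN}k,\qquad \rho=\frac d{km},\qquad \alpha=\rho^T\sqrt{\frac{k\Lambda}d},\qquad \beta=\rho^T\sqrt{\frac\Lambda n}.$$

We will use the identities $\alpha^2=\Lambda\rho^{2T-1}/m$ and $k\beta^2=\alpha^2d/n$.

## 3 Methodology

### 3.1 Gradients and Task Vectors

For $T=1$, the utility is a concave quadratic in the bundle's average gradient. This is the gradient-matching objective behind KMM. To capture longer horizons, Zeng et al. also use task vectors, obtained by fine-tuning on each dataset separately.

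**Limitations.** From two steps onward, these summaries are insufficient even with unlimited previews.

**Proposition 3.1.** *Let $T\ge2$, $2\le k\le N/2$ and $d\ge T+2$. Suppose a rule uses only $P_{\rm tar}$, the exact gradients $\nabla\mathcal L_i(0)$, and the exact trajectories of (2) on single datasets. Then its expected regret is at least $c$ on some Gaussian market.*

The proof is in Appendix C.

### 3.2 Twin-Run Valuation

We instead simulate joint training on the previews. Split each preview into $4T$ batches of size $\lfloor m/4T\rfloor$. For each bundle $S$, run (2) four times with empirical gradients. Each step uses a fresh batch from every member of $S$, and different runs use different batches. Call the results $\hat\theta_S^{(1)},\dots,\hat\theta_S^{(4)}$.

Each run is unbiased for $\theta_S$, but its noise can be far larger than $\theta_S$ itself. We therefore use only products of independent runs:

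$$\hat D(S,S')=\big\langle\hat\theta^{(1)}_S-\hat\theta^{(1)}_{S'},\ \hat\theta^{(2)}_S-\hat\theta^{(2)}_{S'}\big\rangle,$$

$$\hat{\mathcal L}(S)=\frac1{2n}\sum_{(x,y)\text{ in the target sample}}\big(\langle x,\hat\theta_S^{(3)}\rangle-y\big)\big(\langle x,\hat\theta_S^{(4)}\rangle-y\big).$$

These estimate $\|\theta_S-\theta_{S'}\|^2$ and $\mathcal L_{\rm tar}(\theta_S)$. The rule has two stages.

1. **Shortlist.** If $\alpha+\sqrt k\beta\le\sqrt{\alpha+\beta}$, let $\mathcal C$ contain every bundle. Otherwise, start with any bundle and repeatedly add the unlisted $S$ maximizing $\min_{S'\in\mathcal C}\hat D(S,S')$. Stop at $\lfloor e^{\Lambda/(\alpha+\beta)}\rfloor$ bundles, or when none remain.
2. **Purchase.** Buy a minimizer of $\hat{\mathcal L}$ over $\mathcal C$.

If $m<4T$, buy any bundle.

**Connection to redundancy.** There are up to $e^{k\Lambda}$ bundles, but at resolution $\delta$ they train to only $e^{O(\Lambda/\delta^2)}$ different models (Lemma A.3). The shortlist detects this redundancy without using any target example.

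### 3.3 Statistical and Computational Analysis

**Theorem 3.2 (Minimax regret).** *Fix $T\ge1$. Under (1), for all $2\le k\le N/2$ and $d\ge\max\{km,T+2\}$,*

$$\boxed{\ \mathcal R_T\asymp\min\Big\{1,\ \alpha+\sqrt k\,\beta,\ \sqrt{\alpha+\beta}\Big\}.\ }$$

*Twin-run valuation attains the upper bound. The lower bound holds even when all distributions are centered Gaussians.*

The two bounds are proved in Appendices A and B. There are three regimes.

| Target sample size | Regret, capped at 1 |
|---|---|
| $n\ge d$ | $\alpha$ |
| $d/k\le n\le d$ | $\min\{\sqrt k\beta,\sqrt\alpha\}$ |
| $n\le d/k$ | $\min\{\sqrt k\beta,\sqrt\beta\}$ |

**Remark.** Define

$$m_T=\frac dk\left(\frac{\Lambda}{\min\{n,d/k\}}\right)^{1/(2T)}.$$

Then $\max\{\alpha,\beta\}=(m_T/m)^T$. Along any sequence covered by the theorem, $\mathcal R_T\to0$ **if and only if** $m/m_T\to\infty$.

With $n\ge d/k$ and bounded $N/k$, the thresholds for one, two and three steps are $(d/k)^{1/2}$, $(d/k)^{3/4}$ and $(d/k)^{5/6}$. When the target sample is the bottleneck, halving the previews must be offset by $4^T$ times as many target examples. Target examples beyond $d/k$ can improve the rate but do not move the threshold.

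These sample sizes can be far too small for training.

**Proposition 3.3.** *There is a prior on Gaussian markets under which the best bundle has utility at least $c$, while every model computed from the previews and target sample reduces the target loss by at most $(km+n)/d$ in expectation.*

The next theorem shows that most of this separation disappears at convergence. Let $\mathcal R_\infty$ be the minimax regret when $\theta_S$ minimizes $\mathcal L_S(\theta)+\frac\lambda2\|\theta\|^2$.

**Theorem 3.4 (Training to convergence).** *Fix $\lambda\in(0,1]$. Under (1), along any sequence with $2\le k\le N/2$, $km\le d$ and $d\to\infty$,*

$$\mathcal R_\infty\to0\quad\Longleftrightarrow\quad\frac{\log(\min\{m,n\}/\Lambda)}{\log(2\rho)}\to\infty.$$

*In particular, $m=o(d/k)$ can suffice, but $m=(d/k)^{1-o(1)}$ is necessary.*

Proposition 3.3 and Theorem 3.4 are proved in Appendix C.

**Computational Complexity.** Twin-run valuation takes time polynomial in $\binom Nk$, $m$, $n$ and $d$. We do not claim an efficient optimal rule for growing $k$.

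## 4 Hard Markets

The lower bound uses two random markets with a common structure. Known *anchor* sellers carry the training signal through $T$ feature blocks, one block per step. A hidden set of good sellers adds a useful branch at the last step.

### 4.1 Common Structure

**Blocks and links.** Let $D=\lfloor(d-1)/(T+1)\rfloor\asymp d$. The features are a scalar $x_*$ and blocks $x_1,\dots,x_T,x_+\in\mathbb R^D$. Unused coordinates are zero. Write $x_0=y$.

A *link* between two $D$-dimensional blocks is a Haar orthogonal matrix. A link out of block $0$ is a uniform column vector in $\{\pm D^{-1/2}\}^D$. All links are independent. Given links $M_j$ from block $j-1$ to block $j$, define unit vectors

$$v_0=1,\qquad v_j=M_jv_{j-1}\quad(1\le j\le T).$$

A *probe* of a link $M$ is a pair $(\phi,M\phi+\zeta)$. Throughout, $\phi,\zeta,\zeta'$ denote fresh independent standard Gaussians. Two blocks can be coupled in either of two ways.

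- A **link coupling** $\gamma M$ from $x_i$ to $x_j$, with $\gamma\le1/2$, sets $x_j=\gamma(Mx_i+\zeta)+\sqrt{1-2\gamma^2}\,\zeta'$ for a standard Gaussian $x_i$.
- A **rank-one coupling** $\varepsilon ba^\top$, with $\varepsilon\le1/2$ and $\|a\|,\|b\|\le1$, makes the blocks jointly Gaussian with standard marginals and $\mathbb Ex_jx_i^\top=\varepsilon ba^\top$.

**Sellers.** Choose an integer $1\le r\le k/2$. Put $h=\lfloor k/2r\rfloor$ and $B=\lfloor N/k\rfloor$. Then $k/4\le rh\le k/2$ and $\log B\asymp\Lambda$.

The first $k-rh$ sellers are anchors. Their $x_*$ and $x_+$ are independent standard Gaussians, and

$$y=\tfrac12\phi_0+\tfrac12x_*+\tfrac1{\sqrt2}\zeta'_0,\qquad x_j=\tfrac12\phi_j+\tfrac12(M_j\phi_{j-1}+\zeta_j)+\tfrac12\zeta'_j.$$

Split the remaining sellers into groups of size $h$, the last possibly smaller. There are at most $5rN/k$ groups, and at least $rB$ of them are full. Arrange $rB$ full groups into $r$ rows. A uniform index $J\in[B]^r$, independent of the links, marks one **good** group in each row.

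A non-anchor seller $i$ has independent standard Gaussian blocks and label, except for a coupling $K_i$ from $x_{T-1}$ to $x_+$. Set $K_i=0$ for anchors, and write $K_S=k^{-1}\sum_{i\in S}K_i$.

**Target.** Draw a standard Gaussian $x_*$. Independently, draw blocks $x_T,x_+$ with a coupling $K_{\rm tar}$ from $x_T$ to $x_+$. The label is $x_*$. The features are $\kappa x_*,\kappa x_T,-\kappa x_+$ in their respective blocks and zero elsewhere. The small constant $\kappa$ is fixed in Lemma B.1.

All these covariance matrices have norm at most $2$. We finally multiply every example by $1/3$, so that (1) holds.

### 4.2 The Two Markets

**Market I hides $J$ in the previews.** Take $r=\lfloor k/2\rfloor$, so that $h=1$. The target has link coupling $\frac12M_{\rm tar}$. With $w=M_{\rm tar}v_T$, good sellers have rank-one coupling $\varepsilon wv_{T-1}^\top$. All other sellers have $K_i=0$.

**Market II hides $J$ in the target.** Every group $G$ has its own link coupling $\gamma M_G$. Put

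$$w_G=M_Gv_{T-1},\qquad \tilde w=\frac1{\sqrt r}\sum_{G\text{ good}}w_G,\qquad w=\frac{\tilde w}{\max\{1,\|\tilde w\|\}}.$$

The target has rank-one coupling $\varepsilon wv_T^\top$. The links $M_G$ are independent of the anchors' chain, so the groups' previews reveal nothing about that chain, however large $N$ is.

## 5 Related Work

**Dataset valuation and data markets.** The purchase problem and preview model come from Zeng et al. (2026). Their guarantee concerns the stability of surrogate scores, whereas ours concerns regret in trained performance. Ananthakrishnan, Fallah and Jordan (2026) study sellers' strategic choice of free samples. Azar et al. (2026) let a buyer verify claims about a dataset interactively. Das et al. (2026) study lookahead in data mixing as a question of optimization cost.

**Estimation without learning.** The closest work is Kong and Valiant (2018), who estimate the best linear prediction error for one distribution from $o(d)$ examples and suggest verifying data before buying it. Their estimators use products of independent examples, with variance scaling as $d^{j-1}/s^j$ at degree $j$ and sample size $s$. Lemma A.2 is a higher-moment version of this idea. They also prove lower bounds for that estimation problem. Dicker (2014) treats the isotropic case, and Blanchard, Fermanian and Marienwald (2024) use distance estimation to combine high-dimensional means. These works do not address bundle selection. The dependence on $k,N,n$ and the matching lower bounds at each horizon are our contribution.

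**Techniques.** The shortlist is the farthest-first traversal of Gonzalez (1985). Quadratics that expose one direction per step are classical in optimization lower bounds (Nesterov, 2004). Our information bound uses the second-moment method for mixtures (Ingster and Suslina, 2003), conditionally on side information. The picture of information decaying along a path was suggested by information percolation (Polyanskiy and Wu, 2018).

## 6 Conclusion

For sub-Gaussian least-squares post-training with $km\le d$, we determined the information needed to buy a near-optimal bundle at every fixed horizon. Fixed horizons allow a polynomial gap between valuing data and learning from it, while converged ridge training does not. Efficient optimal rules for large $k$, nonlinear losses, and the sharp dependence of the constants on $T$ are not settled here.

## Appendix A. Upper Bound

Write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and $\|X\|_{\psi_j}=\inf\{\sigma:\mathbb Ee^{|X/\sigma|^j}\le2\}$. We use three standard facts (Vershynin, 2018, Chapters 2, 5 and 7).

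- **Bernstein.** The centered average of $s$ independent variables of $\psi_1$-norm at most one has $L^p$ norm at most $C(\sqrt{p/s}+p/s)$.
- **Sudakov.** If $V\subset\mathbb R^d$ has Gaussian width $\omega=\mathbb E\sup_{v\in V}\langle\zeta,v\rangle$, then it is covered by at most $e^{C\omega^2/\delta^2}$ balls of radius $\delta$.
- **Lipschitz concentration.** A centered 1-Lipschitz function has $\psi_2$-norm at most $C$ under a standard Gaussian, and at most $C/\sqrt D$ on the unit sphere of $\mathbb R^D$.

**Proof Sketch.** Both estimates are products of independent random matrices. One factor contributes a scalar sampling error, and every other factor amplifies it. A covering bound controls how many bundles the target sample must compare.

**Lemma A.1.** *Let $Z_1,\dots,Z_L$ be arbitrarily dependent, with $\psi_2$-norms at most $\sigma$. The average of the $r$ largest values among the $|Z_i|$ has expectation at most $\sigma\sqrt{\log(2L/r)}$.*

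*Proof.* If $A$ is this average, Jensen's inequality gives $e^{(\mathbb EA/\sigma)^2}\le r^{-1}\sum_i\mathbb Ee^{Z_i^2/\sigma^2}\le2L/r$. ∎

**Lemma A.2 (Matrix products).** *For $j\le L\le2T+1$, let $\hat A_j$ be the average of $zz^\top$ over $s_j$ examples. Assume all examples are independent and satisfy (1). Let $\hat F_j=U_j+V_j\hat A_jW_j$ for deterministic matrices of norm at most one, and let $F_j=\mathbb E\hat F_j$. For unit $a,b$ and $1\le p\lesssim\min_js_j$,*

$$\big\|a^\top(\hat F_1\cdots\hat F_L-F_1\cdots F_L)b\big\|_p\lesssim\sum_j\sqrt{\frac p{s_j}}\prod_{l\ne j}\sqrt{1+\frac d{s_l}}.$$

*Proof.* First consider one factor, with data matrix $Z$ having $s$ rows. Bernstein's inequality gives

$$\|a^\top(\hat F-F)b\|_p\lesssim\sqrt{p/s}.\tag{3}$$

By (1), $\mathbb Ee^{\|Zb\|^2}\le2^s$. A $\frac12$-net of the sphere gives $\mathbb Ee^{\|Z\|^2/4}\le5^{d+1}2^s$. Hence $\|Zb\|^2$ and $\|Z\|^2$ have $L^p$ norms $O(s)$ and $O(s+d)$ respectively. Since $\|\hat Ab\|\le\|Z\|\|Zb\|/s$, Cauchy–Schwarz yields

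$$\big\|\,\|\hat F^\top a\|\,\big\|_p\lesssim\sqrt{1+d/s}.\tag{4}$$

Now telescope the difference as $\sum_j\hat F_1\cdots\hat F_{j-1}(\hat F_j-F_j)F_{j+1}\cdots F_L$. In term $j$, condition on the earlier factors and apply (3). Then remove those factors one at a time using (4). ∎

**Lemma A.3 (Few distinct models).** *For every $\ell>0$, the bundles can be partitioned into at most $e^\ell$ cells, within each of which $\|\theta_S-\theta_{S'}\|^2\le C\Lambda/\ell$.*

*Proof.* Each update in (2) is nonexpansive, and all iterates have norm at most $T$. Suppose the time-$t$ iterates have diameter at most $\Delta_t$ in each current cell, and fix one such iterate $\theta$.

The vectors $\nabla\mathcal L_i(\theta)$ have norm at most $T+1$. By Lemma A.1, their $k$-averages have Gaussian width $O(\sqrt\Lambda)$. Sudakov's inequality splits the cell into at most $e^{C\Lambda/\delta^2}$ parts, on each of which $\nabla\mathcal L_S(\theta)$ has diameter at most $2\delta$. Comparing each update with the same update applied to $\theta$ gives $\Delta_{t+1}\le2\Delta_t+2\delta$.

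Starting from one cell and $\Delta_0=0$, we obtain at most $e^{C\Lambda/\delta^2}$ cells of diameter $O(\delta)$ at time $T$. Choose $\delta^2=C\Lambda/\ell$. ∎

**Proof of the upper bound.** The target loss is $C$-Lipschitz on the ball of radius $T$, so the regret is always at most $C$. If $m<4T$, then $\alpha\gtrsim1$. We may therefore assume $m\ge4T$ and that the minimum in the theorem is less than one. In particular, $\Lambda\le m$.

Write $\vartheta=(\theta,-1)$, and let $\Pi$ zero out the last coordinate. A loss with second-moment matrix $A$ equals $\frac12\vartheta^\top A\vartheta$. A training step multiplies $\vartheta$ by $I-\eta\lambda\Pi-\eta\Pi A$.

Thus $\hat D(S,S')$ is a signed sum of four products of $2T$ independent factors, each built from $\asymp km$ examples. The estimate $\hat{\mathcal L}(S)$ has one further factor, built from $n$ examples. The maximum of at most $e^p$ absolute errors has expectation at most $e$ times their largest $L^p$ norm. Lemma A.2 with $p=2k\Lambda$ therefore gives

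$$\mathbb E\Delta\lesssim\alpha,\qquad\text{where }\Delta=\max_{S,S'}\big|\hat D(S,S')-\|\theta_S-\theta_{S'}\|^2\big|.\tag{5}$$

The shortlist is independent of $\hat{\mathcal L}$. If $|\mathcal C|\le e^\ell$ and $1\le\ell\le\min\{km,n\}$, the same lemma gives

$$\mathbb E\max_{S\in\mathcal C}\big|\hat{\mathcal L}(S)-\mathcal L_{\rm tar}(\theta_S)\big|\lesssim\sqrt{\frac\ell\Lambda}\Big(\frac\alpha{\sqrt k}+\beta\Big).\tag{6}$$

Suppose first that $\alpha+\sqrt k\beta\le\sqrt{\alpha+\beta}$. Then $\sqrt k\beta<1$, so $\ell=k\Lambda$ is allowed in (6). Every bundle is listed, so the regret is $O(\alpha+\sqrt k\beta)$.

Otherwise $\alpha+\beta<1$. Put $\ell=\Lambda/(\alpha+\beta)$, which satisfies $1\le\ell\le\min\{m,n\}$. For $S\notin\mathcal C$, let $\delta_S=\min_{S'\in\mathcal C}\hat D(S,S')$. By the greedy construction, every pair in $\mathcal C\cup\{S\}$ has $\hat D\ge\delta_S$. This set has more than $e^\ell$ members, so two of them share a cell of Lemma A.3. Hence

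$$\min_{S'\in\mathcal C}\|\theta_S-\theta_{S'}\|^2\le\delta_S+\Delta\le C(\alpha+\beta)+2\Delta.$$

By (5), restricting to $\mathcal C$ loses $O(\sqrt{\alpha+\beta})$ utility in expectation. By (6), selecting within $\mathcal C$ loses the same order. ∎

## Appendix B. Lower Bound

**Proof Sketch.** Low regret requires finding the good groups. We give the buyer side information under which the links have explicit posterior laws. Each anchor link multiplies the overlap between two posterior draws by $O(1/\rho)$, up to sub-Gaussian fluctuations. These overlaps bound the information about $J$.

### B.1 From Regret to Identification

Call a bundle *admissible* if it contains all anchors. For such a bundle, define

$$\pi_G=|S\cap G|/h,\qquad X=\sum_{G\text{ good}}\pi_G.$$

Then $\sum_G\pi_G=r$. The *planted* bundle consists of the anchors and the good groups, and has $X=r$.

**Lemma B.1.** *For a sufficiently small constant $\kappa$, we may assume that the buyer outputs an admissible bundle. For admissible bundles,*

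$$u(S)=u_0+c_1\langle K_Sv_{T-1},K_{\rm tar}v_T\rangle-c_2\|K_Sv_{T-1}\|^2,\tag{7}$$

*where $u_0,c_1,c_2$ do not depend on $S$, and $c_1,c_2\asymp1$.*

*Proof.* Write $\theta[j]$ for block $j$ of $\theta_S$. The target gives

$$9u(S)=\kappa\theta[*]-\tfrac{\kappa^2}2\big(\theta[*]^2+\|\theta[T]\|^2+\|\theta[+]\|^2\big)+\kappa^2\langle\theta[+],K_{\rm tar}\theta[T]\rangle.\tag{8}$$

Let $a$ be the fraction of anchors in $S$. Coordinate $*$ evolves separately, with curvature $1/9$ and label covariance $a/18$. Hence $\theta[*]=c_*a$ for a constant $c_*>0$.

Replacing a non-anchor by a missing anchor changes the training moments, and hence $\theta_S$, by $O(1/k)$. It therefore increases (8) by at least $(c_*\kappa-C\kappa^2)/k$, which is positive for small $\kappa$. The anchors' positions are known, so any rule can make these replacements.

For admissible bundles, $a\in[1/2,3/4]$ is fixed. Among distinct chain blocks, only consecutive ones are correlated, with cross-covariance $aM_j/36$. Block $j$ is therefore zero before step $j$, and block $+$ is zero before step $T$. Induction gives

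$$\theta[T]=-\Big(-\frac{\eta a}{36}\Big)^Tv_T,\qquad \theta[+]=\frac\eta9\Big(-\frac{\eta a}{36}\Big)^{T-1}K_Sv_{T-1}.$$

Substituting into (8) proves (7). ∎

Let $I$ denote the mutual information between $J$ and the buyer's observations.

**Lemma B.2.** *If $I\le\frac r{10}\log B$, then $\mathbb EX\le5r/6$.*

*Proof.* If $J$ were independent of $\pi$, the bound $B^t\le1+(B-1)t$ on $[0,1]$ would give $\mathbb EB^X\le e^{r(1-1/B)}$. Apply the variational inequality $\mathbb E_Pf\le{\rm KL}(P\|Q)+\log\mathbb E_Qe^f$ to the joint and product laws of $(J,\pi)$. It gives

$$\mathbb EX\le\frac I{\log B}+r\,\frac{1-1/B}{\log B}.$$

The last fraction is below $0.73$ for $B\ge2$. ∎

### B.2 Information Decay

Examples from anchors and from link couplings are functions of probes and further independent noise. Let $\mathcal F$ contain all these probes and this further noise. For each Haar link with $s$ probes, also reveal in $\mathcal F$ its restriction to the span of the probe inputs. If $s>D/2$, reveal the entire link.

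The index $J$ is independent of $\mathcal F$ and the links. Given $\mathcal F$, the links remain independent. Let primes denote a second, conditionally independent draw of all links, with the same $J$. The pairs $(M,M')$ are independent across links.

**Lemma B.3 (One link).** *For a link with $s$ probes and fixed unit vectors $a,a'$,*

$$|\langle Ma,M'a'\rangle|\le\min\{1,4s/D\}\,|\langle a,a'\rangle|+\xi,\qquad\|\xi\|_{\psi_2}\le C/\sqrt D.$$

*Proof.* First let $M$ be Haar. If $s>D/2$, then $M'=M$ and the claim is immediate.

Otherwise, let $P$ project onto the span of the inputs, which is a uniform $s$-dimensional subspace. Then $M^\top M'=P+O$, where $O$ vanishes on that subspace and is Haar on its complement. By concentration on the sphere, $\langle a,Oa'\rangle$ has $\psi_2$-norm $O(D^{-1/2})$. The same holds for $\|Pb\|^2-s/D$, for any fixed unit $b$. By polarization, it holds for $\langle a,Pa'\rangle-(s/D)\langle a,a'\rangle$.

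Now let $M$ be a scaled sign vector. Condition on the scalar inputs, and put $Z=\sum\phi^2$ and $t=Z/D$. Each sign $\sigma$ is observed independently through the sufficient statistic $Y=\sqrt t\,\sigma+\zeta$. Thus

$$\mathbb E\sigma\sigma'=\mathbb E\tanh^2(\sqrt t\,Y)\le\min\{1,t(1+t)\}\le\min\{1,2t\}.\tag{9}$$

The overlap is an average of $D$ independent signs, so it deviates from its conditional mean with $\psi_2$-norm $O(D^{-1/2})$. Finally, $\Xi=(\sqrt Z-\sqrt s)_+$ has bounded $\psi_2$-norm, and

$$\min\{1,2Z/D\}\le\min\{1,4s/D\}+2\Xi/\sqrt D.\qquad∎$$

Write $R\lhd\mu$ if $|R|\le C\mu+\xi$ for some $\xi\ge0$ with $\|\xi\|_{\psi_2}\le C/\sqrt d$. Each anchor link has at most $km$ probes. Applying Lemma B.3 conditionally on the earlier links gives

$$\langle v_j,v'_j\rangle\lhd\rho^{-j}\qquad(0\le j\le T).\tag{10}$$

**Lemma B.4 (Cross terms).** *Let $(w_i,w_i')$, $i\le r$, be independent pairs. Suppose each vector is uniform on the unit sphere of $\mathbb R^D$ or on $\{\pm D^{-1/2}\}^D$. Then $Y=r^{-1}\sum_{i\ne j}\langle w_i,w_j'\rangle$ satisfies*

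$$\mathbb Ee^{tY}\le e^{16t^2/D}\qquad(|t|\le D/8).$$

*Consequently, $\mathbb E|Y|$ and $\|\min\{1,|Y|\}\|_{\psi_2}$ are $O(D^{-1/2})$.*

*Proof.* For a uniform subset $A\subset[r]$, put $U=\sum_{i\in A}w_i$ and $V=\sum_{j\notin A}w'_j$. Then $Y=(4/r)\mathbb E_A\langle U,V\rangle$. For fixed $A$, the vectors $U$ and $V$ are independent. Each has moment generating function at most that of $\mathcal N(0,rI/D)$.

Apply Jensen's inequality over $A$, then replace $U$ and $V$ by these Gaussians one at a time. This bounds $\mathbb Ee^{tY}$ by $(1-16t^2/D^2)^{-D/2}\le e^{16t^2/D}$. The consequences follow from Chernoff's bound. ∎

In both markets, the examples not determined by $\mathcal F$ follow a fixed Gaussian product law, except that $s$ of them carry a common rank-one coupling $\varepsilon ba^\top$.

**Lemma B.5 (Information).** *Suppose $\langle a,a'\rangle\lhd\mu$ and $\langle b,b'\rangle\lhd\nu$, with $\nu\le\mu$. If $s\varepsilon^2\le cd$ for a sufficiently small $c$, then*

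$$I\le0.01+Cs\varepsilon^2\mu\nu+C(s\varepsilon^2\mu)^2/d.$$

*Proof.* Let $Q$ be the law of these examples with the coupling removed. Let $P_{J,\mathcal F}$ be their conditional law given $J$ and $\mathcal F$. Since $J$ is independent of $\mathcal F$,

$$I\le\mathbb E\,{\rm KL}(P_{J,\mathcal F}\|Q)\le\log\mathbb E\int\Big(\frac{dP_{J,\mathcal F}}{dQ}\Big)^2dQ.$$

The likelihood ratios of $\mathcal N(0,I+\Gamma)$ and $\mathcal N(0,I+\Gamma')$ against $\mathcal N(0,I)$ have inner product $\det(I-\Gamma\Gamma')^{-1/2}$ when $\|\Gamma\|,\|\Gamma'\|\le1/2$. For two rank-one couplings, this equals $(1-\varepsilon^2\langle a,a'\rangle\langle b,b'\rangle)^{-1}$. With $\tau=2s\varepsilon^2$, we get

$$I\le\log\mathbb E\exp\big(\tau|\langle a,a'\rangle\langle b,b'\rangle|\big).$$

Let $\xi$ be the sum of the two fluctuation terms. For any $\delta>0$, the exponent is at most

$$C\tau\mu\nu+C\tau\mu\xi+\tau\xi^2\le C\tau\mu\nu+\frac{C\tau^2\mu^2}{\delta d}+(\delta d+\tau)\xi^2.$$

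Choose a constant $\delta$ small enough that $\mathbb Ee^{2\delta d\xi^2}\le e^{0.01}$, and require $\tau\le\delta d$. ∎

### B.3 Market I

Put $p=\min\{1,n/d\}$. By (10) and Lemma B.3, $\langle w,w'\rangle\lhd p\rho^{-T}$. Apply Lemma B.5 with $s=rm\le d$, $\mu=\rho^{1-T}$ and $\nu=p\rho^{-T}$:

$$I\le0.01+Ck\Lambda\,\frac{\varepsilon^2p+\varepsilon^4}{\alpha^2}.$$

Take $\varepsilon=c\min\{1,\alpha/\sqrt p,\sqrt\alpha\}$ with $c$ small. Then Lemma B.2 applies.

Here $K_Sv_{T-1}=\varepsilon(X/k)w$ and $K_{\rm tar}v_T=w/2$. By (7), the expected regret against the planted bundle is at least

$$\frac{c_1\varepsilon r}{12k}-c_2\varepsilon^2\gtrsim\varepsilon.$$

Since $\alpha/\sqrt p=\max\{\alpha,\sqrt k\beta\}$,

$$\mathcal R_T\gtrsim\min\{1,\ \alpha+\sqrt k\beta,\ \sqrt\alpha\}.\tag{11}$$

This proves the lower bound when $\beta\le\alpha$, and also when $\alpha\ge c_0$ for any fixed $c_0>0$.

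### B.4 Market II

Now assume $\alpha<\beta$ and $\alpha<c_0$, with $c_0$ small. Then

$$n<d/k,\qquad k\Lambda/d\le\alpha^2<c_0^2.\tag{12}$$

**Information.** Each group supplies at most $km/r$ probes. Condition on $J$, $v_{T-1}$ and $v'_{T-1}$, and apply Lemmas B.3 and B.4 to the good groups. Together with (10), they give

$$|\langle w,w'\rangle|\le\frac1r\sum_{G\text{ good}}|\langle w_G,w'_G\rangle|+\min\{1,|Y|\}\ \lhd\ \frac{\rho^{-T}}r.$$

Apply Lemma B.5 with $s=n$, $\mu=\rho^{-T}$ and $\nu=\rho^{-T}/r$. Since $n/d\le1/r$,

$$I\le0.01+\frac{C\varepsilon^2\Lambda}{r\beta^2}.$$

Thus Lemma B.2 applies with $\varepsilon=c\min\{1,r\beta\}$ for small $c$, whatever the value of $\gamma\le1/2$.

**The linear term.** Put $\bar w_S=r^{-1}\sum_G\pi_Gw_G$. Then $K_Sv_{T-1}=\gamma(rh/k)\bar w_S$ and $K_{\rm tar}v_T=\varepsilon w$. Define $e_G=\langle w,w_G\rangle-r^{-1/2}\mathbf 1\{G\text{ good}\}$, so that

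$$\langle w,\bar w_S\rangle=\frac X{r^{3/2}}+\frac1r\sum_G\pi_Ge_G.$$

Lemma B.4 with $w_i'=w_i$ gives $\mathbb E\|w-\tilde w\|\le\mathbb E\big|\|\tilde w\|^2-1\big|\lesssim d^{-1/2}$. For a good group, $\langle\tilde w,w_G\rangle-r^{-1/2}$ has second moment at most $1/D$. Hence $\mathbb E|e_G|\lesssim d^{-1/2}$.

For any other group, $w_G$ is independent of $w$ given $J$, so $\|e_G\|_{\psi_2}\lesssim d^{-1/2}$. Lemma A.1 now gives

$$\mathbb E\max_S\frac1r\sum_G\pi_G|e_G|\lesssim\sqrt{\Lambda/d}\le c_0/\sqrt r.$$

Since $r-\mathbb EX\ge r/6$ and $c_0$ is small, the buyer's expected shortfall in the linear term of (7), relative to the planted bundle, is at least

$$c\,\gamma\varepsilon/\sqrt r.\tag{13}$$

**The quadratic term.** Choose $r=\min\{\lceil1/\beta\rceil,\lfloor k/2\rfloor\}$.

If $\beta\ge1/k$, then $r\beta\ge1/3$ and $\varepsilon\asymp1$. The planted bundle has $\mathbb E\|\bar w_S\|^2=1/r$, and the buyer's quadratic penalty is nonnegative. For a small constant $\gamma$, the regret is at least

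$$\frac{c\gamma}{\sqrt r}-\frac{C\gamma^2}r\gtrsim\min\{1,\sqrt\beta\}.$$

If $\beta<1/k$, then $r=\lfloor k/2\rfloor$ and $h=1$. Every admissible bundle contains exactly $r$ singleton groups. Hence $\|\bar w_S\|^2=(1+Y_S)/r$, with $Y_S$ as in Lemma B.4 for $w_i'=w_i$.

Use that lemma with $t=\pm\sqrt{Dk\Lambda}$, which (12) permits. Summing the exponential moments over at most $e^{k\Lambda}$ bundles gives

$$\mathbb E\max_S|Y_S|\lesssim\sqrt{k\Lambda/d}\le\beta.$$

For a small constant $\gamma$, the regret is therefore at least $c\gamma\sqrt k\beta-C\gamma^2\beta\gtrsim\sqrt k\beta$.

In both cases, $\mathcal R_T\gtrsim\min\{1,\sqrt k\beta,\sqrt\beta\}$. Since $\alpha<\beta$, this completes the proof of Theorem 3.2. ∎

## Appendix C. Remaining Proofs

**Proof of Proposition 3.1.** Use Market I with a small constant $\varepsilon$. For $T\ge2$, every non-anchor has a label independent of its features. Its initial gradient and its entire single-dataset trajectory are therefore zero. The anchors and the target do not depend on $J$, so the rule's inputs carry no information about $J$. Lemma B.2 and (7) give regret at least $c\varepsilon-C\varepsilon^2$. ∎

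**Proof of Proposition 3.3.** Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$. Let the target and $k$ of the sellers have examples $\frac15(v\phi+\zeta,\phi)$, and let all other examples be zero. Gradient descent on those $k$ sellers decreases the regularized target loss monotonically. Its first step already decreases it by at least $\frac\eta2\|v/25\|^2$, so the bundle has utility at least $c$.

Any model $\hat\theta$ reduces the target loss by at most $\frac1{25}\big(\langle v,\hat\theta\rangle-\frac12\|\hat\theta\|^2\big)$. If $\hat\theta$ is computed from the observations, the expectation is at most $\frac1{50}\mathbb E\|\mathbb E[v\mid\text{observations}]\|^2$. The observations are $km+n$ probes of $v$, so (9) bounds this by $(km+n)/(25d)$. ∎

**Proof of Theorem 3.4.** Write $\alpha_T,\beta_T$ to display the horizon. The stated condition is equivalent to $\Lambda\rho^j/\min\{m,n\}\to0$ for every fixed $j$. This in turn is equivalent to $\alpha_T,\beta_T\to0$ for every fixed $T$.

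*Sufficiency.* The iterates in (2) have norm at most $1/\lambda$ and converge at rate $(1-\eta\lambda)^T$, uniformly over markets and bundles. Hence $\mathcal R_\infty\le\mathcal R_T+C_\lambda(1-\eta\lambda)^T$, where $C_\lambda$ does not depend on $T$. Apply Theorem 3.2 and then let $T\to\infty$.

*Necessity.* Suppose that for some $T\ge2$, the quantity $\max\{\alpha_T,\beta_T\}$ stays bounded away from zero along a subsequence. Use the depth-$T$ markets of Section 4, trained to convergence. The information bounds are unchanged. The reduction to admissible bundles also holds, because the ridge solution is Lipschitz in the training moments and $\theta[*]$ is a positive multiple of $a$.

When $K_S=0$, the solution has $\theta[j]=t_jv_j$. The coefficients solve a tridiagonal system with diagonal $1+9\lambda$, off-diagonal $a/4$ and right-hand side $(a/4,0,\dots,0)$. If $t_T$ were zero, backward substitution would make every $t_j$ zero, a contradiction. By compactness of $a\in[1/2,3/4]$, we have $|t_T|\asymp1$. The last equation gives

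$$t_T=-\frac{a\,t_{T-1}}{4(1+9\lambda)}.$$

For general $K_S$, we have $\theta[+]=-K_S\theta[T-1]/(1+9\lambda)$. Eliminating this block perturbs the others by $O(\|K_S\|^2)$. So (8) becomes

$$u(S)=u_0+c_1\langle K_Sv_{T-1},K_{\rm tar}v_T\rangle+O(\|K_S\|^2),\qquad c_1\asymp1.$$

If $\alpha_T$ stays bounded away from zero along a further subsequence, Market I with a small constant $\varepsilon$ gives regret at least $c\varepsilon-C\varepsilon^2>0$.

Otherwise $\alpha_T\to0$ while $\beta_T$ stays bounded away from zero. Use Market II with $r=1$, so that $\varepsilon$ is bounded below. By (13), the regret is at least $c\gamma\varepsilon-C\gamma^2$, which is bounded away from zero for a small constant $\gamma$. In either case, $\mathcal R_\infty\not\to0$. ∎
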